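# REPLICATION BOUNDS THE ERROR OF MONTE CARLO BAYESIAN ACTIONS WITHOUT SMOOTHNESS OR CURVATURE

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Monte Carlo approximation to a Bayesian action is often judged by recomputing it, on independent samples or on random halves of one sample, and looking at the spread of the answers. The spread appears to say nothing about bias. We show that for a minimizer it bounds the whole error. The assumptions concern only the Monte Carlo noise: its standard deviation dominates the distance in which error is measured, its kurtosis is small relative to the sample size, and its local oscillation is controlled. No smoothness, convexity, curvature, uniqueness, rate or limit distribution is assumed. Both methods then give finite-sample confidence balls, after the spread is multiplied by a factor determined by the oscillation and, for some losses, a small term is added. For a convex loss in $q$ dimensions, with distance defined by the covariance of a subgradient, the factor has order $q^{1/2}$. In the worst case, no method that learns about the posterior only through the draws can achieve a smaller order.

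*Key words:* Bayesian action; accuracy measures; independent samples; half-sample bootstrap; nonregular M-estimation.

## 1. INTRODUCTION

A Bayesian action found by simulation should come with a statement of its accuracy. We consider this problem in the setting of Shao (1989). The data $x$ have density $f(x\mid\theta)$, the prior density is $\pi(\theta)$, and an action $a\in\mathcal A$ incurs the loss $L(\theta,a)\ge0$. Let $h$ be an importance function, positive wherever the posterior density is positive, and put

$$w(\theta)=f(x\mid\theta)\pi(\theta)/h(\theta),\qquad \ell_a(\theta)=L(\theta,a)w(\theta).$$

Probabilities and expectations refer to i.i.d. draws $\theta_1,\theta_2,\dots$ from $h$. The posterior expected loss is proportional to $\rho(a)=E\ell_a$, which we assume finite. A Bayesian action $a^*$ minimizes $\rho$, and its Monte Carlo approximation $a_m$ minimizes

$$\rho_m(a)=m^{-1}\sum_{i=1}^m\ell_a(\theta_i).$$

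With $w=1$ this is also the general problem of M-estimation, or sample average approximation.

Shao obtained the asymptotic variance of $a_m$ for a convex loss with a positive definite Hessian. For other losses he recommended, on intuitive grounds, the first of the following two methods. The second is its bootstrap counterpart, which goes back to McCarthy (1969).

*Independent samples.* Compute the action from each of $g$ independent samples of size $k$, and report the spread of the results.

*Half-samples.* Arrange $m=2k$ draws in pairs. Choose one draw at random from each pair, compute the action from the chosen draws, and report its spread about $a_m$ over such choices.

Both methods could fail if the recomputed actions gathered tightly around a wrong point. We show that there is a limit to how far this can happen. Under a condition on the noise alone, a multiple of either spread bounds the distance to $a^*$ with prescribed probability, up to an additive term that vanishes for convex losses. The shape of $\rho$ plays no role. For convex losses in $q$ dimensions, with a distance matched to the noise, the multiple has order $q^{1/2}$. This order is necessary.

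The usual justification of resampling requires it to reproduce a limit distribution. The bootstrap fails to do so at a boundary (Andrews, 2000), under cube root asymptotics (Abrevaya and Huang, 2005), and at points of nondifferentiability (Fang and Santos, 2019). Subsampling requires a limit distribution and a rate that is known or can be estimated (Politis and Romano, 1994; Bertail, Politis and Romano, 1999).

The closest earlier results are those of Hartigan (1969) and Kuchibhotla, Balakrishnan and Wasserman (2024). They obtain coverage from the range of the replicates, under symmetry and under a bound on the median bias, respectively. Kuchibhotla (2021) gives such a bound for convex losses in one dimension. In higher dimensions it can fail even for a linear loss, as Section 4 shows. Our results provide a substitute that follows from minimization itself.

Other methods use the values of $\rho_m$. Mak, Morton and Wood (1999) bound the excess loss, while Vogel (2008) and Takatsu and Kuchibhotla (2025) construct confidence sets. The sets of Takatsu and Kuchibhotla are valid under weak moment conditions, and their size is controlled through a curvature condition on $\rho$. The radii below are compared directly with the actual error. Caponnetto and Rakhlin (2006) used the Gaussian behavior of the noise to prove that minimizers are stable. Here it is used to pass from stability to accuracy.

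Section 2 states the main results, and Section 3 applies them to three classes of losses. Section 4 gives the lower bounds. Proofs of the theorems are in the Appendix.

## 2. MEASURES OF ACCURACY BASED ON REPLICATION

### 2.1. A Condition on the Noise

Fix a sample size $k$ and a Bayesian action $a^*$, which need not be unique. Let $d$ be a separable pseudometric on $\mathcal A$, and write $e(a)=d(a,a^*)$ for the error of $a$. All statistics and suprema below are assumed measurable. The same rule $a_k$ is applied to every sample of size $k$, and the only property of it that we use is

$$\rho_k(a_k)\le\rho_k(a^*). \tag{2.1}$$

In particular, ties may be broken in any way.

**Condition N.** There are functions $\gamma_a(\theta)$, $a\in\mathcal A$, and constants $\kappa\ge1$, $\lambda\ge1$, $\zeta>0$, $d_0\ge0$ with the following properties.

N1. $E\gamma_a=0$ and $\gamma_a\le\ell_a-\ell_{a^*}$ for every $a$.

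N2. If $e(b)>d_0$, then $e(b)^2\le E\gamma_b^2<\infty$ and $E\gamma_b^4\le\kappa(E\gamma_b^2)^2$.

N3. With $G(a)=k^{-1/2}\sum_{i=1}^k\gamma_a(\theta_i)$, for every $b\in\mathcal A$ and $s>0$,

$$P\Big\{\sup_{a:\,d(a,b)\le s}[G(b)-G(a)]>\lambda s+d_0\Big\}\le\zeta .$$

For every loss, N1 is satisfied by

$$\gamma_a=\ell_a-\ell_{a^*}-[\rho(a)-\rho(a^*)]. \tag{2.2}$$

With this choice the first inequality of N2 is automatic if $d(a,b)$ is the standard deviation of $\ell_a-\ell_b$. Condition N3 is a local maximal inequality, in which $\lambda^2$ plays the role of a dimension. Since the $\gamma_a$ are centered, neither N2 nor N3 requires $\rho$ to grow away from $a^*$.

Let $\Phi$ be the standard normal distribution function. For $c>0$ put

$$\beta=(\kappa/k)^{1/2},\qquad p_c=\Phi(c)+\zeta+\beta,\qquad R_c(s)=d_0+(\lambda s+d_0)/c .$$

### 2.2. Independent Samples

Let $a^{(1)},\dots,a^{(g)}$, $g\ge2$, be the actions from independent samples of size $k$.

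**Theorem 1.** Assume Condition N. For every $c>0$ and $s\ge0$,

$$(1-p_c)\,P\{e(a_k)>R_c(s)\}\ \le\ P\{d(a^{(1)},a^{(2)})>s\}\ \le\ 2P\{e(a_k)>s/2\}. \tag{2.3}$$

Moreover, with $\hat s_g=\max_j d(a^{(j)},a^{(1)})$,

$$P\{e(a^{(1)})>R_c(\hat s_g)\}\le p_c^{\,g-1}. \tag{2.4}$$

Inequality (2.3) resembles the classical symmetrization inequality, with the Bayesian action in place of a median. When $p_c$ stays below one, $\lambda$ is bounded and $d_0$ is negligible, it says that $a_k$ approaches $a^*$ at exactly the rate at which two replicates approach each other. Inequality (2.4) gives a confidence ball. The ball follows the actual error, whatever its rate, because $\hat s_g\le2\max_j e(a^{(j)})$.

### 2.3. Half-Samples

Let $\omega$ denote a sample of $m=2k$ draws arranged in $k$ pairs. Let $I$ select one draw from each pair by independent tosses of a fair coin, and let $a_I$ be the action computed from the selected draws. Let $\hat a$ be any action computed from $\omega$, for instance $a_m$. For $0<\eta\le1/4$, define the bootstrap percentile

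$$\hat s=\min\big\{s\ge0:\ P\{d(a_I,\hat a)\le s\mid\omega\}\ge1-\eta\big\}.$$

**Theorem 2.** Assume Condition N.

(a) Let $0<c\le\lambda$, and suppose that $\varepsilon=(\zeta+6\beta)^{1/2}<1/2$. Then

$$P\{e(\hat a)>R_c(7\hat s)\}\le2\Big[\Phi\big(\sqrt2\,c+\Phi^{-1}(\eta+\varepsilon)\big)+2\varepsilon\Big]^{1/2}. \tag{2.5}$$

(b) For every $\delta>0$ there are constants $t<\infty$ and $\varepsilon_0>0$, depending only on $\eta$ and $\delta$, such that if $\zeta\le\varepsilon_0$ and $\beta\le\varepsilon_0$, then

$$P\{e(\hat a)>t(\lambda\hat s+d_0)\}\le4\eta+\delta. \tag{2.6}$$

(c) For every $s\ge0$, $\ P\{\hat s>e(\hat a)+s\}\le\eta^{-1}P\{e(a_k)>s\}$.

Part (a) is explicit, and its right side tends to zero with $\eta$ and $\varepsilon$. Part (b) says that, after a larger inflation, the percentile ball misses $a^*$ with probability at most about four times the nominal one. Neither part requires the half-sample distribution to approximate the sampling distribution. Part (c) shows that $\hat s$ does not exceed the order of the actual errors.

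## 3. EXAMPLES

**Example 1** (Convex losses). Let $\mathcal A\subset\mathbf R^q$ be convex. Suppose that $L(\theta,\cdot)$ is convex, and $\rho$ is finite, on an open convex set containing $\mathcal A$. The subdifferential of $\rho$ then consists of the expectations of measurable selections of subgradients (Shapiro, Dentcheva and Ruszczyński, 2009, Chapter 7). Hence there is a subgradient $\psi(\theta)$ of $a\mapsto\ell_a(\theta)$ at $a^*$ with $(E\psi)^\top(a-a^*)\ge0$ on $\mathcal A$. It follows that

$$\gamma_a=(\psi-E\psi)^\top(a-a^*)$$

satisfies N1. Carmon, Livni and Yehudayoff (2023) use this linearization to bound the excess loss.

Assume that $E\|\psi\|^4<\infty$. Let $\Sigma$ be the covariance matrix of $\psi$, and let $\kappa$ bound the kurtosis of every nonconstant linear function of $\psi$. Take

$$d(a,b)=\|\Sigma^{1/2}(a-b)\|. \tag{3.1}$$

Then N2 holds with $d_0=0$. The supremum in N3 is at most $s\|Z\|$, where

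$$Z=k^{-1/2}\sum_{i=1}^k\Sigma^{-1/2}[\psi(\theta_i)-E\psi]$$

and the inverse is taken on the range of $\Sigma$. Since $E\|Z\|^2\le q$, N3 holds with $\lambda=(q/\zeta)^{1/2}$ for every $\zeta\in(0,1)$.

**Corollary 1.** Assume the conditions of Example 1, and use the distance (3.1).

(i) Let $S$ be the sample covariance matrix of $a^{(1)},\dots,a^{(g)}$. If $k\ge100\kappa$, then $E[e(a_k)^2]\le Cq\,E\operatorname{tr}(\Sigma S)$ for an absolute constant $C$.

(ii) Let $0<\alpha<1$, $\eta=\alpha/5$ and $\hat a=a_m$. There is a constant $C_\alpha$, depending only on $\alpha$, such that for every even $m\ge C_\alpha\kappa$,

$$P\{e(a_m)\le C_\alpha\,q^{1/2}\hat s\}\ge1-\alpha .$$

(iii) If $\Sigma$ has smallest eigenvalue $\sigma^2>0$, both statements hold for the Euclidean distance, with $\operatorname{tr}S$ in place of $\operatorname{tr}(\Sigma S)$ and $q_\Sigma=\operatorname{tr}\Sigma/\sigma^2$ in place of $q$.

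*Proof.* For (i), integrate the first inequality of (2.3) with $c=1/2$ and $\zeta=1/10$. Here $p_c<0.9$ and $E[d(a^{(1)},a^{(2)})^2]=2E\operatorname{tr}(\Sigma S)$. For (ii), use (2.6) with $\delta=\alpha/5$ and $\zeta=\varepsilon_0$. For (iii), Condition N holds with $d(a,b)=\sigma\|a-b\|$ and $\lambda=(q_\Sigma/\zeta)^{1/2}$. □

The corollary allows kinks, flat regions and solutions on the boundary of $\mathcal A$. It also allows $q$ to exceed $m$.

For fixed $q$ and $k\to\infty$, we may take $\lambda^2$ to be the upper $\zeta$ point of $\chi^2_q$. With Shao's choice $g=10$, and with $\zeta=0.05$ and $c=0.43$, (2.4) then gives limiting coverage of at least 95%. The radius is $5.7\hat s_g$ for $q=2$ and $7.8\hat s_g$ for $q=5$.

**Example 2** (Nonconvex and discontinuous losses). Let $\mathcal A\subset\mathbf R^q$, and use (2.2). Suppose that for some $0<\tau\le1$ and $0<\sigma\le K$, and for all $b\in\mathcal A$ and $r>0$,

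$$\operatorname{var}(\ell_b-\ell_{a^*})\ge\sigma^2\|b-a^*\|^{2\tau},\qquad E\sup_{\|a-b\|\le r}(\ell_a-\ell_b)^2\le K^2r^{2\tau}. \tag{3.2}$$

Take $d(a,b)=\sigma\|a-b\|^\tau$. The class $\{\ell_b-\ell_a:\|a-b\|\le r\}$ has an envelope of $L_2$ norm at most $Kr^\tau$. For $0<u\le1$ it is covered by $(3/u)^q$ brackets of $L_2$ size at most $2K(ur)^\tau$.

The expected supremum of an empirical process is at most an absolute constant times its bracketing entropy integral (van der Vaart and Wellner, 1996, Theorem 2.14.2). Here this bound is $CKr^\tau(q/\tau)^{1/2}$. By Markov's inequality, N3 holds with

$$\lambda=C\zeta^{-1}(K/\sigma)(q/\tau)^{1/2}.$$

If the loss differences have bounded kurtosis, N2 holds with $d_0=0$. If instead $0\le\ell_a\le1$, then $E\gamma_b^4\le4E\gamma_b^2$, and N2 holds with $\kappa=4/d_0^2$ for any $0<d_0\le2$. In this case $\beta$ is small when $d_0$ is a large multiple of $k^{-1/2}$.

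For instance, the loss $L(\theta,a)=1\{|\theta-a|>1\}$ asks for the most probable interval of length two. Let $\mathcal A$ be a compact interval and $w=1$. Suppose that the posterior density is bounded away from zero and infinity within distance one of $\mathcal A$. Then (3.2) holds with $\tau=1/2$.

In smooth cases this problem has cube root asymptotics (Kim and Pollard, 1990). Without any smoothness, (2.6) bounds $|a_m-a^*|$ by a constant multiple of the half-sample percentile of $|a_I-a_m|$, plus a term of order $1/m$.

**Example 3** (Bounded losses on a general action space). Suppose that $0\le\ell_a\le1$, that $\{\ell_a\}$ is a pointwise measurable VC-subgraph class of index $V$, and that $k\ge2$. This includes finite action sets. Use (2.2), and let $d(a,b)$ be the standard deviation of $\ell_a-\ell_b$. Condition N2 holds as in Example 2.

By Corollary 5.1 of Chernozhukov, Chetverikov and Kato (2014), the supremum in N3 has expectation at most

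$$C\big[s(V\log k)^{1/2}+k^{-1/2}V\log k\big].$$

Thus N3 holds with $\lambda=C\zeta^{-1}(V\log k)^{1/2}$ and any $d_0\ge C\zeta^{-1}k^{-1/2}V\log k$. No margin condition is involved.

## 4. NECESSITY OF THE INFLATION

### 4.1. Lower Bounds

In a regular problem the spread estimates the error without a factor $q^{1/2}$. The next result shows that a method valid for all the problems of Example 1 cannot avoid this factor.

**Theorem 3.** Let $\Sigma$ be a positive definite $q\times q$ matrix, $m\ge1$, $0<\delta<1$ and $D=(\delta^3q_\Sigma/108)^{1/2}$. There are a compact convex set $\mathcal A\subset\mathbf R^q$, a loss affine in $a$, and two normal posteriors $P_+$ and $P_-$, sampled with $w=1$, that have the following properties.

(i) Both problems satisfy the conditions of Example 1, with the given $\Sigma$ and $\kappa=3$. The Bayesian action is unique. Its norm is 1 under $P_+$ and at least $D$ under $P_-$.

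(ii) Under either posterior, for every $n\le m$, the minimizer $a_n$ satisfies $\|a_n\|\le1$ with probability at least $1-\delta$.

(iii) Suppose that a set computed from $m$ draws covers the Bayesian action with probability at least $1-\alpha$ under both posteriors. Then, under $P_+$, its diameter is at least $D$ with probability at least $1-2\alpha-\delta$.

Under $P_+$ the actual error is usually at most 2, yet every valid confidence set must have diameter of order at least $q_\Sigma^{1/2}$. This matches Corollary 1. Under $P_-$, with $D$ large, the replicates usually lie in the unit ball, far from $a^*$. Their convex hull and the uninflated percentile ball then both miss $a^*$, and Shao's measure $S/g$ understates the error of their average.

The probability bounds are also close to the best possible. Take $\mathcal A=[-1,1]$, $L(\theta,a)=\theta a+|\theta|$, a standard normal posterior and $w=1$. Then $a^*=0$ is a Bayesian action, while $a_k=\pm1$ according to the sign of the sample mean.

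All $g$ replicates agree with probability $2^{1-g}$, which is the limit of the bound (2.4) as $c,\zeta,\beta\to0$. With $\hat a=a_m$, Lemma 2 in the Appendix shows that $P\{\hat s=0\}\to2\eta$. Hence the constant 4 in (2.6) cannot be reduced below 2.

### 4.2. Concluding Remarks

(1) The distance $d$ and the constants of Condition N must be known or bounded. For convex losses this involves only the distribution of a subgradient, and no Hessian.

(2) If no value of $\lambda$ is available, the gap statistics of Mak, Morton and Wood can replace $\lambda\hat s_g$. Let $\rho^{(j)}$ be $\rho_k$ for the $j$th sample, and put $\Gamma=k^{1/2}\max_{j\ge2}[\rho^{(j)}(a^{(1)})-\rho^{(j)}(a^{(j)})]$. By (2.1) and N1, $k^{1/2}[\rho_k(b)-\rho_k(a_k)]\ge G(b)$ for every $b$. Conditioning on $a^{(1)}=b$ and using the Berry–Esseen theorem gives, under N1 and N2 alone,

$$P\{e(a^{(1)})>\max(d_0,\Gamma/c)\}\le[\Phi(c)+\beta]^{g-1}.$$

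(3) Theorem 1 has usable constants. Those in (2.5) are conservative, and those in (2.6) come from a compactness argument and are not computed. The proof of Theorem 2 uses the independence of complementary halves and does not cover resampling with replacement.

## APPENDIX

Fix $c>0$, and let $\nu$ be the distribution of $a_k$. For $b\in\mathcal A$ put

$$s_b=[c\,e(b)-(1+c)d_0]/\lambda,\qquad B(b)=\{a:d(a,b)<s_b\}.$$

Then

$$e(b)>R_c(s)\quad\text{if and only if}\quad s_b>s. \tag{A.1}$$

If $B(b)$ is nonempty, then $s_b>0$ and $e(b)>d_0$. By N2, the function $\xi=\gamma_b/(E\gamma_b^2)^{1/2}$ then has mean 0, variance 1 and fourth moment at most $\kappa$.

We use the Berry–Esseen theorem in the following form (Shevtsova, 2010). For independent centered variables $v_i$ with total variance $W$, the distribution function of $W^{-1/2}\sum v_i$ is uniformly within $0.56\,W^{-3/2}\sum E|v_i|^3$ of $\Phi$.

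**Lemma 1.** Suppose that $B(b)$ is nonempty, and let $X=k^{-1/2}\sum_{i=1}^k\xi(\theta_i)$. Then

$$\sup_z|P\{X\le z\}-\Phi(z)|\le\beta,\qquad P\{a_k\in B(b),\ X>c\}\le\zeta .$$

Consequently $\nu(B(b))\le p_c$ for every $b$.

*Proof.* The first assertion follows from $E|\xi|^3\le\kappa^{1/2}$. By N1 and (2.1), $G(a_k)\le0$. If $a_k\in B(b)$ and the event in N3 does not occur for $s=s_b$, then

$$G(b)\le G(b)-G(a_k)\le\lambda s_b+d_0\le c\,e(b)\le c\,(E\gamma_b^2)^{1/2}.$$

This says that $X\le c$. □

**Proof of Theorem 1.** Condition on $a^{(1)}=b$. If $e(b)>R_c(s)$, then by (A.1) the event $d(a^{(2)},b)\le s$ implies $a^{(2)}\in B(b)$. It therefore has probability at most $p_c$. This proves the first inequality of (2.3), and the second follows from the triangle inequality.

The event in (2.4) implies that the $g-1$ independent actions $a^{(2)},\dots,a^{(g)}$ all lie in $B(b)$. This has probability at most $p_c^{g-1}$. □

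We now prepare for Theorem 2. Let $\nu_\omega$ be the conditional distribution of $a_I$ given $\omega$, and let $I'$ be the selection complementary to $I$. Given $\omega$, the action $a_{I'}$ also has distribution $\nu_\omega$. Unconditionally, the two halves are independent i.i.d. samples of size $k$.

For a fixed $b$ with $B(b)$ nonempty, let $X$ and $X'$ be the sums of Lemma 1 over $I$ and $I'$. Put

$$Y=(X+X')/\sqrt2,\qquad N=(X-X')/\sqrt2 .$$

The variable $Y$ is the standardized sum over all $2k$ draws. It is a function of $\omega$, and its distribution function is within $\beta$ of $\Phi$.

**Lemma 2.** Let $\Delta(\omega)=\sup_z|P\{N\le z\mid\omega\}-\Phi(z)|$. Then $E\Delta\le6\beta$.

*Proof.* Let $v_i$ be $(2k)^{-1/2}$ times the difference of the two values of $\xi$ in the $i$th pair. Given $\omega$, $N$ is the sum of the $v_i$ with independent random signs. Put $W=\sum v_i^2$. We have $EW=1$ and

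$$E\sum v_i^4\le(2\kappa+6)/(4k)\le2\beta^2.$$

Hence both $E|W-1|$ and $E\sum|v_i|^3$ are at most $\sqrt2\beta$.

If $W\ge1/2$, then $\sup_z|\Phi(zW^{-1/2})-\Phi(z)|\le|W-1|$, and the Berry–Esseen theorem gives

$$\Delta\le1.6\sum|v_i|^3+2|W-1|.$$

This inequality is trivial if $W<1/2$. Taking expectations completes the proof. □

**Lemma 3.** Let $\varepsilon$ be as in Theorem 2(a), and let $Q$ be the quantity in square brackets in (2.5). For every $b$,

$$P\{\nu_\omega(B(b))\ge1-\eta\}\le Q.$$

*Proof.* We may assume that $B(b)$ is nonempty. Put

$$\Delta'=\Delta+P\{a_I\in B(b),\,X>c\mid\omega\}.$$

By Lemmas 1 and 2, $E\Delta'\le\varepsilon^2$, so that $P\{\Delta'>\varepsilon\}\le\varepsilon$. Since $X=(Y+N)/\sqrt2$,

$$\Phi(Y-\sqrt2c)\le P\{X>c\mid\omega\}+\Delta\le1-\nu_\omega(B(b))+\Delta'.$$

Thus $\nu_\omega(B(b))\ge1-\eta$ and $\Delta'\le\varepsilon$ together imply $Y\le\sqrt2c+\Phi^{-1}(\eta+\varepsilon)$. The result follows from the normal approximation to $Y$ and from $\beta\le\varepsilon$. □

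For part (b) we need a bound proportional to the probability of the set.

**Lemma 4.** Let $0<\eta\le1/4$ and $\delta'>0$. There is an $\varepsilon_0\in(0,1)$, depending only on $\eta$ and $\delta'$, with the following property. If $c,\zeta,\beta\le\varepsilon_0$, then for every $b$ and every measurable $A\subset B(b)$,

$$P\{\nu_\omega(A)\ge1-\eta\}\le4\eta\,\nu(A)+\delta'.$$

*Proof.* Otherwise there is a sequence of counterexamples along which $c,\zeta,\beta\to0$. In each of them $B(b)$ is nonempty. Put

$$U=1\{a_I\in A\},\qquad V=1\{\nu_\omega(A)\ge1-\eta\}.$$

Pass to a subsequence along which $(X,X',U,V)$ converges in distribution, and use the same letters for the limit. The limit has the following properties.

- $X$ and $X'$ are standard normal, and $X'$ is independent of $(X,U)$, because the two halves are independent.
- $N$ is independent of $(Y,V)$. This follows from Lemma 2, because before the limit $(Y,V)$ is a function of $\omega$.
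- $P\{U=1,X>0\}=0$, by Lemma 1.
- $E(UV)\ge(1-\eta)EV$, by the definition of $V$.
- $EV\ge4\eta\,EU+\delta'$, by the choice of the sequence.

The first two properties give $E(U\mid X,X')=u(X)$ and $E(V\mid X,X')=v(Y)$ for some functions $u,v$ with values in $[0,1]$. By the third, we may take $u=0$ on $(0,\infty)$. Therefore

$$E(UV)\le E\min\{u(X),v(Y)\}=\int_0^1P\{u(X)>z,\ v(Y)>z\}\,dz. \tag{A.2}$$

Fix $z\in(0,1)$, and define $y,y'$ by $\Phi(y)=P\{u(X)>z\}$ and $\Phi(y')=P\{v(Y)>z\}$. Then $y\le0$.

Borell's (1985) inequality states that, for jointly normal standard variables $X,Y$ with nonnegative correlation, $P\{X\in F,Y\in F'\}$ does not decrease when the Borel sets $F,F'$ are replaced by left half-lines of the same probabilities. Hence the integrand in (A.2) is at most $P\{X\le y,Y\le y'\}$. Since $P\{X\le y\mid Y\}=\Phi(\sqrt2y-Y)$,

$$\begin{aligned}P\{X\le y,Y\le y'\}-(1-2\eta)\Phi(y')&\le E\big[\Phi(\sqrt2y-Y)-(1-2\eta)\big]_+\\&=\int_0^{2\eta}\Phi\big(\sqrt2y+\Phi^{-1}(r)\big)\,dr .\end{aligned}$$

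Log-concavity of $\Phi$ gives $\Phi(y_1+y_2)\le2\Phi(y_1)\Phi(y_2)$ for $y_1,y_2\le0$. As $2\eta\le1/2$, the last integral is at most $4\eta^2\Phi(\sqrt2y)\le4\eta^2\Phi(y)$. Integrating over $z$, we obtain

$$(1-\eta)EV\le E(UV)\le(1-2\eta)EV+4\eta^2EU .$$

Thus $EV\le4\eta\,EU$, which contradicts the fifth property. □

**Proof of Theorem 2.** Lemmas 3 and 4 concern a fixed center, whereas $\hat a$ depends on $\omega$. We first show that the center can be replaced by one of finitely many points independent of $\omega$.

Let $c\le\lambda$, so that $|s_a-s_b|\le d(a,b)$. Let $H\ge7$, and put

$$F=\{e(\hat a)>R_c(H\hat s)\}=\{s_{\hat a}>H\hat s\},\qquad \mathcal C=\{a:d(a,\hat a)\le\hat s\}.$$

Then $\nu_\omega(\mathcal C)\ge1-\eta$. Let $b_1,\dots,b_J$, $J\ge1$, be i.i.d. with distribution $\nu$, independent of $(\omega,I)$. Call a point $b$ *near* if

$$d(\hat a,b)+\hat s<4s_b/(H-3). \tag{A.3}$$

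Let $F_0$ be the event that $F$ occurs and no $b_j$ is near. We claim that

$$P(F_0)\le1/(J+1). \tag{A.4}$$

Put $\mathcal N(a)=\{b:d(a,b)<2s_a/(H-1)\}$. On $F$, every $a\in\mathcal C$ satisfies $s_a>(H-1)\hat s$, so that $\mathcal C\subset\mathcal N(a)$. For such an $a$, every $b\in\mathcal N(a)$ is near. Indeed, $s_b>s_a(H-3)/(H-1)$ and

$$d(\hat a,b)+\hat s\le d(a,b)+2\hat s<4s_a/(H-1).$$

The event $F_0$ is determined by $\omega$ and the $b_j$. Given these, $a_I$ and $a_{I'}$ both lie in $\mathcal C$ with probability at least $1-2\eta\ge1/2$. Consequently

$$\tfrac12P(F_0)\le P\{a_{I'}\in\mathcal N(a_I),\ b_j\notin\mathcal N(a_I)\text{ for all }j\}.$$

Unconditionally, $a_I,a_{I'},b_1,\dots,b_J$ are i.i.d. The right side is therefore at most

$$\max_{0\le r\le1}r(1-r)^J\le\frac1{2(J+1)},$$

which proves (A.4).

(a) Take $H=7$. If $b_j$ is near, then $\mathcal C\subset B(b_j)$, and hence $\nu_\omega(B(b_j))\ge1-\eta$. By (A.4) and Lemma 3,

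$$P(F)\le1/(J+1)+JQ .$$

We may assume that $Q\le1$. The choice $J=\lfloor Q^{-1/2}\rfloor$ gives (2.5).

(b) Take $H\ge11$. We form disjoint sets from balls of random radius, a device of Calinescu, Karloff and Rabani (2005). Let $T$ be uniform on $[1/2,1]$ and independent of everything else, and put

$$B_j=\{a:d(a,b_j)<Ts_{b_j}\},\qquad A_j=B_j\setminus\bigcup_{i<j}B_i .$$

The $A_j$ are disjoint, and $A_j\subset B(b_j)$. By (A.3), $\mathcal C\subset B_j$ whenever $b_j$ is near.

Call $j$ *ambiguous* if $s_{b_j}>0$ and $|d(\hat a,b_j)-Ts_{b_j}|\le\hat s$. If $j$ is not ambiguous, then $B_j$ either contains $\mathcal C$ or is disjoint from it.

Suppose that $F$ occurs and that $j$ is ambiguous for some value of $T$. Then

$$H\hat s<s_{\hat a}\le s_{b_j}+d(\hat a,b_j)\le2s_{b_j}+\hat s .$$

The values of $T$ that make $j$ ambiguous therefore lie in an interval of length $2\hat s/s_{b_j}\le4/(H-1)$. They have probability at most $8/(H-1)$.

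If some $b_j$ is near and no index is ambiguous, then $\mathcal C\subset A_i$ for the first $i$ such that $\mathcal C\subset B_i$. Hence

$$P(F)\le\frac1{J+1}+\frac{8J}{H-1}+\sum_{j=1}^JP\{\nu_\omega(A_j)\ge1-\eta\}.$$

Choose $J$, and then $H$, so that each of the first two terms is at most $\delta/3$. Take $\varepsilon_0$ from Lemma 4 with $\delta'=\delta/(3J)$, and put $c=\varepsilon_0$.

Given $T$ and the $b_j$, the sets $A_j$ are fixed and $\sum\nu(A_j)\le1$. By Lemma 4 the last sum is at most $4\eta+\delta/3$. Finally, $R_c(H\hat s)\le(H/c)(\lambda\hat s+d_0)$. This proves (2.6) with $t=H/c$.

(c) If $\nu_\omega\{a:e(a)>s\}\le\eta$, then $\hat s\le e(\hat a)+s$. The result follows from Markov's inequality and $E\nu_\omega=\nu$. □

**Proof of Theorem 3.** Let $u$ be a unit eigenvector of $\Sigma$ for its smallest eigenvalue $\sigma^2$. Let $\mathcal A$ be the convex hull of the closed unit ball and the point $Du$, and put

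$$L(\theta,a)=\theta^\top a+(1+D)\|\theta\|\ge0 .$$

Let $P_\pm$ be normal with mean $\pm\epsilon u$ and covariance $\Sigma$. Take $\epsilon>0$ so small that, under each of them, the law of $m$ draws is within total variation distance $\delta/3$ of its law for $\epsilon=0$. The unique Bayesian actions are $-u$ and $\max(1,D)u$, and $\psi(\theta)=\theta$. This proves (i).

Let $\bar\theta$ be the mean of $n$ draws. Every minimizer of $\rho_n$ lies in the unit ball unless $Du^\top\bar\theta\le-\|\bar\theta\|$. For $\epsilon=0$, let $Z=n^{1/2}\bar\theta$, which is centered normal with covariance $\Sigma$. For $r>0$,

$$P\{\|Z\|^2\le r\operatorname{tr}\Sigma\}\le E\exp\Big(1-\frac{\|Z\|^2}{r\operatorname{tr}\Sigma}\Big)\le\exp(1)\,(1+2/r)^{-1/2}\le2r^{1/2}.$$

Taking $r=\delta^2/36$ and using Chebyshev's inequality, we obtain

$$P\{Du^\top Z\le-\|Z\|\}\le2r^{1/2}+\frac{D^2\sigma^2}{r\operatorname{tr}\Sigma}=\frac{2\delta}3 .$$

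Together with the choice of $\epsilon$, this proves (ii).

Under $P_+$, the set in (iii) contains $-u$ with probability at least $1-\alpha$. It contains $\max(1,D)u$ with probability at least $1-\alpha-2\delta/3$. These two points are more than $D$ apart, which proves (iii). □
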